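\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{\Large Optimal family-wise error control with an unknown alternative:\\
monotonicity and the minimax cost of learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The most powerful policy under strong family-wise error control is built from a
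specified alternative distribution, on which its error guarantee also depends.
We determine how much training data is needed to replace that specification.
There are $K\ge3$ independent $p$-values, the level is $\alpha\le1/2$, and the
alternatives share an unknown positive non-increasing density, from which $n$
independent training values are observed. The objective is average power when
all nulls are false. Procedures may be randomised, and must control the error
in finite samples for every such density. Over alternatives whose single-test
power is at least a fixed $\beta\in(\alpha,1)$, the minimax loss of power
relative to the optimal policy is of exact order $\min\{1,(K/n)^{1/2}\}$,
uniformly in $K$ and $n$. No smoothness or boundedness is assumed. With or
without the restriction on single-test power, the minimax loss as $K\to\infty$
tends to zero if $n/K\to\infty$, and to its largest possible value $1-\alpha$
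if $n/K\to0$. The upper bounds rest on a structural result: for every $K$, the
optimal policy can be sought among those that are monotone in the $p$-values.
Such a policy remains valid under all independent alternatives weaker than the
specified one.
\end{abstract}

\section{Introduction}

A test of $K$ hypotheses controls the family-wise error rate (FWER) in the
strong sense if, whichever nulls are true, it rejects one of them with
probability at most $\alpha$. The procedures of \citet{Holm} and \citet{Hommel}
achieve this without a model for the alternatives. With such a model one can
ask for more. \citet{RHPA} characterised the policy that maximises average
power, and \citet{DHa} gave an algorithm, SPOT, that computes it for general
$K$ when the $p$-values are independent with a common non-increasing
alternative density $g$. In one of their experiments, with $K=12$, it has
$83\%$ more power than Hommel's procedure.

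This gain is obtained by treating $g$ as known. For a single hypothesis, a
wrong alternative can only cost power. For several hypotheses it can also cost
validity, because the error under a partial null depends on the distribution of
the non-null $p$-values. \citet[\S6.2]{DHa} leave open whether their guarantees
can be preserved when $g$ is estimated, even from independent training data.

The closest existing results are those of \citet[Theorems~3.10--3.11]{DHb}.
For blocks of three hypotheses they bound the change in error and power by a
multiple of $\|\hat g-g\|_1$. For $K$ hypotheses their argument gives
$K\|\hat g-g\|_1/2$. Even a bounded monotone density can be estimated only at
the rate $n^{-1/3}$ in this norm \citep{Birge}, so this route requires
$n\gg K^3$ training values. Replacing the $L_1$ distance by the Hellinger
distance would still require $n\gg K^{3/2}$. We know of no earlier lower bound.
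\citet{MR} found a sample-size threshold in a different learning problem, where
the training values come from the null and the benchmark is the
Benjamini--Hochberg procedure.

We show that $n\gg K$ is necessary and sufficient in the worst case. Consider
randomised procedures that see $n$ draws from $g$ and control the FWER for
every positive non-increasing $g$. Measure their regret by the average power
lost relative to the optimal policy for known $g$, when all nulls are false.
For $K\ge3$ and $\alpha\le1/2$, and over alternatives with single-test power at
least $\beta\in(\alpha,1)$,
\[
 \text{minimax regret}\ \asymp\ \min\bigl\{1,\ (K/n)^{1/2}\bigr\},
\]
with constants depending only on $\alpha$ and $\beta$
(Theorem~\ref{thm:minimax}). The rate in $n$ is parametric, although the class
is nonparametric and the optimal policy is a function of the density itself.
When $n=o(K)$ the failure can be complete. There are alternatives at which the
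optimal power tends to one, while every valid procedure has power at most
$\alpha+o(1)$ (Theorem~\ref{thm:threshold}).

Two observations drive the upper bound. First, the Lagrangian divided by the
all-alternatives likelihood is supermodular in the rejection set. The lattice
argument of \citet{Topkis} then shows that smaller $p$-values always lead to
more rejections (Theorem~\ref{thm:monotone}). Monotone optimal policies were
obtained for two hypotheses by \citet{HKR}, and \citet{KHR} impose monotonicity
as a constraint for general $K$. Here it comes at no cost. It lets us compare
distribution functions instead of densities, and shows that a simple plug-in
rule is within a factor $(\log K)^{1/2}$ of the best rate
(Theorem~\ref{thm:plugin}).

Second, the estimation error can be moved from the false hypotheses to the true
ones. We pool the test and training values and replace them by a synthetic
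sample with the same ranks, a device due to \citet{BD}. The excess error then
grows with the number of true nulls, and so does the evidence that true nulls
are present. Balancing the two removes the logarithm
(Theorem~\ref{thm:rank}).

\section{Problem formulation}

\subsection{Setup and notation}

Throughout, $K\ge3$, $0<\alpha\le1/2$ and $[K]=\{1,\ldots,K\}$. Let $\cG$ be
the set of distribution functions $G$ on $[0,1]$ with a density $g$ that is
positive and non-increasing on $(0,1)$. Given the set $S\subseteq[K]$ of true
nulls, the $p$-values $u_1,\ldots,u_K$ are independent. They are uniform for
$i\in S$ and have law $G$ otherwise.

A \emph{policy} maps $u\in(0,1)^K$, possibly with independent randomisation, to
a rejection set $D\subseteq[K]$. Its error rates and average power are
\[
 \FWER_S(D,G)=\pr_{S,G}(D\cap S\ne\emptyset),\qquad
 \Pi(D,G)=K^{-1}\E_{\emptyset,G}|D| .
\]
It is \emph{valid at $G$} if $\FWER_S(D,G)\le\alpha$ for every $S$. Write
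$\Pi^*(G)$ for the supremum of $\Pi(D,G)$ over policies valid at $G$. This is
the value of the problem studied by \citet{DHa}.

Put $\delta(G)=\max_u\{G(u)-u\}$. Then
\begin{equation}\label{eq:trivial}
 \alpha\le\Pi^*(G)\le G(\alpha)\le\alpha+\delta(G).
\end{equation}
The lower bound is attained by the \emph{lottery}, which rejects everything
with probability $\alpha$ and nothing otherwise. The middle bound is the
Neyman--Pearson lemma for $S=\{i\}$ against $S=\emptyset$.

A deterministic policy is \emph{monotone} if $u'\le u$ coordinatewise implies
$D(u')\supseteq D(u)$. We use the same word for a finite mixture of such
policies, with weights that do not depend on $u$. The letters $c$ and $C$
denote positive constants that may change between appearances and, unless
stated otherwise, depend at most on $\alpha$.

\subsection{Training data and regret}

A \emph{procedure} may also use training values $Y_1,\ldots,Y_n$, drawn
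independently from $G$ and independent of $u$. They might be positive controls
or the output of a simulator. Error and power are averaged over them. A
procedure is \emph{valid} if it is valid at every $G\in\cG$. At a fixed $G$ the
training values are just a source of randomisation, so a valid procedure has
power at most $\Pi^*(G)$. For $\mathcal H\subseteq\cG$ define
\[
 \Reg_{K,n}(\mathcal H)=\inf_{D\ \mathrm{valid}}\ \sup_{G\in\mathcal H}
 \{\Pi^*(G)-\Pi(D,G)\}.
\]
We consider $\mathcal H=\cG$ and
$\mathcal H=\cG_\beta=\{G\in\cG:G(\alpha)\ge\beta\}$, where $\alpha<\beta<1$.
Membership of $\cG_\beta$ means that one unadjusted level-$\alpha$ test has
power at least $\beta$. In both cases validity is required on all of $\cG$.

\subsection{The Lagrangian}

Let $w_i=1/g(u_i)$. The likelihood ratio of configuration $S$ to the
all-alternatives configuration is $\prod_{i\in S}w_i$. For multipliers
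$\lambda_S\ge0$ it follows that
$\Pi(D,G)-\sum_S\lambda_S\FWER_S(D,G)=\E_{\emptyset,G}\,\ell_\lambda(D,u)$,
where
\begin{equation}\label{eq:lagr}
 \ell_\lambda(R,u)=\frac{|R|}{K}-\sum_{S:\,S\cap R\ne\emptyset}\lambda_S
 \prod_{i\in S}w_i ,\qquad R\subseteq[K].
\end{equation}

\section{Main results}

\subsection{Monotonicity in the \texorpdfstring{$p$}{p}-values}

\begin{theorem}\label{thm:monotone}
Let $G\in\cG$.
\begin{enumerate}
\item[(a)] For every $\lambda\ge0$, the function $\ell_\lambda(\cdot,u)$ has a
largest maximiser $D^\lambda(u)$, and the policy $D^\lambda$ is monotone.
\item[(b)] If $\lambda_S=\mu_{K-|S|}/\binom{K}{|S|}$, then $D^\lambda$ is the
policy that \citet{DHa} associate with the multipliers
$\mu_0,\ldots,\mu_{K-1}$.
\item[(c)] The supremum defining $\Pi^*(G)$ is unchanged when it is restricted
to monotone policies.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:robust}
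A monotone policy that is valid at $G$ has FWER at most $\alpha$ whenever the
$p$-values are independent and, for all $t\in[0,1]$, $\pr(u_i\le t)\le t$ for
each true null and $\pr(u_i\le t)\le G(t)$ for each false null.
\end{corollary}

Section~\ref{sec:p1} contains both proofs. For tests of normal means, a
monotone policy that is valid at a common effect $\theta$ is therefore valid
for all unequal effects of size at most $|\theta|$. It is safe to overstate the
effect.

\begin{remark}
Theorem~2 of \citet{DHa} concerns monotonicity in the multipliers, which is a
different property. In their \S5.1 they allow for non-monotonicity in the
$p$-values, and so claim only that two endpoint substitutions for some censored
$p$-values give the same rejections. By Theorem~\ref{thm:monotone}(a)--(b),
every substitution between these endpoints gives those rejections too.
\end{remark}

\subsection{The plug-in rule}

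Let $\hat G$ be the least concave majorant of the empirical distribution
function of the $n+1$ points $Y_1,\ldots,Y_n,1$. This is the estimator of
\citet{Grenander}, with one point added so that $\hat G\in\cG$.

\begin{theorem}\label{thm:plugin}
Let $n\ge1$ and $\eta\ge0$. Suppose that the training data are used to choose a
monotone policy $\hat D$ that is valid at $\hat G$ and has power at least
$\Pi^*(\hat G)-\eta$ at $\hat G$. Then, for every $G\in\cG$ and every $S$,
\[
 \FWER_S(\hat D,G)\le\alpha+C\Bigl(\frac{K\log K}{n}\Bigr)^{1/2},\qquad
 \Pi(\hat D,G)\ge\Pi^*(G)-\eta-C\Bigl(\frac{K\log K}{n}\Bigr)^{1/2}.
\]
Consequently $\Reg_{K,n}(\cG)\le C\{(K\log K)/n\}^{1/2}$.
\end{theorem}

Section~\ref{sec:p2} contains the proof. The logarithm counts the scales in
\[
 \cB=\{2^{-j}:j\ge2,\ 2^{-j}\ge1/(2K)\},
\]
each of which contributes its own estimation error.

\subsection{Rank transfer and the minimax rate}

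The next procedure prevents these errors from accumulating. It has a tuning
parameter $d\in(0,1)$, and uses constants $c_*$, $c_0$ and $C_0$ that depend
only on $\alpha$ and are fixed in the proof.

\begin{algo}[Rank transfer]\label{alg}
Take four disjoint training batches of size $n_0=\lfloor n/4\rfloor$. Put
$\eps=(K/n_0)^{1/2}$ and $h=\eps/K$. If $n_0=0$ or $\eps>c_*d^2$, use the
lottery. Otherwise proceed as follows.
\begin{enumerate}
\item \emph{Screen.} If the estimate of $G$ from batch~4 has $\delta<d/2$,
reject everything with probability $\alpha-\eps$ and nothing otherwise, and
stop.
\item \emph{Fit.} Compute $\hat G$ from batch~1. Choose a monotone policy
$\hat D$ that is valid at $\hat G$, with power there at least
$\Pi^*(\hat G)-\eps$.
\item \emph{Transfer.} Pool $u_1,\ldots,u_K$ with batch~2, and draw $n_0+K$
independent uniforms. If $u_i$ is the $r$th largest pooled value, let its score
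$\tilde x_i$ be the $r$th smallest uniform. If some score is at most $c_0h$,
reject nothing. Otherwise apply $\hat D$ to the values
$\hat G^{-1}(1-\tilde x_i+c_0h)$.
\item \emph{Guard.} For $b\in\cB$ let $y_b$ be the $\lceil n_0b\rceil$th
largest value in batch~1. Let $Y'_1,\ldots,Y'_K$ be the first $K$ values in
batch~3. With $0/0=0$, put
\[
 \Delta_i=\sum_{b\in\cB}\frac{1-y_b}{b}\{I(u_i\ge y_b)-I(Y_i'\ge y_b)\},\qquad
 Z=\frac{(\sum_i\Delta_i)^2}{\sum_i\Delta_i^2}.
\]
Withdraw all rejections with probability $\min\{1,C_0\eps(1+Z)/d^2\}$.
\end{enumerate}
\end{algo}

When all nulls are false, the scores are exactly independent uniforms, whatever
$G$ is. When there are $m$ true nulls, the excess error after step~3 is at most
a multiple of $\eps(1+m\sigma)$, for a functional $\sigma$ of $G$ defined in
\eqref{eq:sigma}. The same functional governs how easily the true nulls are
detected: if $\delta(G)\ge d/4$, then $1+Z$ is typically at least a multiple of
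$d^2(1+m\sigma)$. Step~4 therefore cancels the excess error. It costs little
power because $\E Z\le1$ when $m=0$.

\begin{theorem}\label{thm:rank}
For every $n\ge1$ and $d\in(0,1)$, Algorithm~\ref{alg} is valid at every
$G\in\cG$, and
\[
 \Pi^*(G)-\Pi(D,G)\le\frac{C}{d^2}\Bigl(\frac Kn\Bigr)^{1/2}
 +d\,I\{\delta(G)<d\}.
\]
\end{theorem}

Section~\ref{sec:p3} contains the proof. The dependence on $K$ and $n$ cannot
be improved.

\begin{theorem}[Minimax regret]\label{thm:minimax}
Let $\alpha<\beta<1$. There are constants $c,C>0$, depending only on $\alpha$
and $\beta$, such that for all $K\ge3$ and $n\ge1$,
\[
 c\min\{1,(K/n)^{1/2}\}\le\Reg_{K,n}(\cG_\beta)\le C\min\{1,(K/n)^{1/2}\}.
\]
\end{theorem}

Section~\ref{sec:p4} contains the proof. For the lower bound we solve the
optimal testing problem exactly at two alternatives that the training data
cannot reliably distinguish. The two solutions take opposite decisions, on an
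event of probability bounded away from zero, about $K-2$ hypotheses.

\subsection{The threshold in the training sample size}

\begin{theorem}\label{thm:threshold}
Fix $\beta\in(\alpha,1)$, and let $K\to\infty$ with $n=n_K\ge0$. Let
$\mathcal H$ be $\cG$ or $\cG_\beta$.
\begin{enumerate}
\item[(a)] $\Reg_{K,n}(\mathcal H)\to0$ if and only if $n/K\to\infty$.
\item[(b)] If $n/K\to0$, then $\Reg_{K,n}(\mathcal H)\to1-\alpha$. More
precisely, there are $G_K,\tilde G_K\in\cG_\beta$ with $\Pi^*(G_K)\to1$ such
that, uniformly over all procedures $D$, valid or not,
\[
 \max_S\FWER_S(D,\tilde G_K)\ge\Pi(D,G_K)-o(1).
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:p5} contains the proof. With $o(K)$ training values, any
procedure whose power is uniformly close to optimal thus has worst-case FWER
close to one. The case $n=0$ covers every method that estimates $g$ from the
test $p$-values themselves.

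\section{Discussion}

\subsection{Summary of contributions}

In the exchangeable product model, the optimal policy can be learned with
finite-sample error control. In the worst case this takes a number of training
values proportional to $K$: a regret of $\eta$ over $\cG_\beta$ needs, and is
achieved with, of order $K/\eta^2$ values, for small $\eta$. If only validity
is wanted, an upper bound on the strength of the alternatives is enough, by
Corollary~\ref{cor:robust}.

\subsection{Limitations}

The results concern independent $p$-values and average power under the
all-alternatives configuration. The lower bounds use alternatives that depend
on $K$ and $n$, and the regret at a particular $G$ can be smaller. On the whole
class $\cG$, which contains nearly uniform alternatives, the threshold is
determined, but Theorems~\ref{thm:plugin} and~\ref{thm:minimax} leave a factor
of at most $(\log K)^{1/2}$ in the rate.

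Algorithm~\ref{alg} is randomised. We have not optimised its constants or
studied it numerically. Our claims are statistical: the fitted density is a
step function, so the convergence theory for SPOT does not directly cover the
computation of $\hat D$.

\subsection{Extensions}

Theorem~\ref{thm:monotone} uses the fact that the reward $|R|/K$ in
\eqref{eq:lagr} does not depend on $u$. This fails when power is evaluated at
configurations containing true nulls. Whether $n\gg K$ still suffices for those
objectives, or under false discovery rate control, remains open.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs}

We use four standard facts.

\medskip\noindent\textbf{Fact A.}
\emph{Let $f$ be a non-decreasing $[0,1]$-valued function of independent real
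variables. If the distribution function of one variable is changed from $F$ to
$F'\ge F-\xi$, where $\xi\ge0$, then $\E f$ increases by at most $\xi$. The
same holds for non-increasing $f$ and $F'\le F+\xi$.}
Indeed, each one-dimensional section of $f$ is an average of indicators of
half-lines.

\medskip\noindent\textbf{Fact B.}
\emph{If $N_l(x)$ counts the points in $[0,x]$ among $l$ independent uniforms,
then for $r\in\{2,6\}$ and $t>0$,}
\[
 \E\sup_{0\le x\le t\wedge1}|N_l(x)-lx|^r\le C\{(lt)^{r/2}+lt\}.
\]
For $t\le1/2$, apply Doob's inequality to the martingale $\{N_l(x)-lx\}/(1-x)$
and Rosenthal's inequality to $N_l(t)$. Reflection about $1/2$ gives the rest.

\medskip\noindent\textbf{Fact C.}
\emph{For $a_b\ge0$, $\sum_{b,b'\in\cB}a_ba_{b'}\min(b,b')\le
C\sum_{b\in\cB}a_b^2b$.}
This holds because the symmetric matrix $\min(b,b')/(bb')^{1/2}$ has bounded
row sums.

\medskip\noindent\textbf{Fact D.}
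\emph{The total variation distance between $P^{\otimes k}$ and
$P_0^{\otimes k}$ is at most $\{k\,\mathrm{KL}(P\|P_0)/2\}^{1/2}$, and
$\mathrm{KL}(P\|P_0)\le\chi^2(P\|P_0)$.}

\medskip
We write $b_*$ for the least element of $\cB$, so that $1/(2K)\le b_*<1/K$.

\subsection{Proofs of Theorem~\ref{thm:monotone} and Corollary~\ref{cor:robust}}
\label{sec:p1}

(a) For each $S$ the function $R\mapsto I(S\cap R\ne\emptyset)$ is submodular,
so $\ell=\ell_\lambda$ is supermodular in $R$. Let $u'\le u$, and let $R$ and
$R'$ be maximisers at $u$ and $u'$. Each $w_i$ is non-decreasing in $u_i$, so
\[
 \ell(R\cup R',u')-\ell(R',u')\ \ge\ \ell(R\cup R',u)-\ell(R',u)\ \ge\
 \ell(R,u)-\ell(R\cap R',u)\ \ge\ 0 .
\]
Thus $R\cup R'$ is a maximiser at $u'$. Taking $u'=u$ shows that a largest
maximiser exists. The general case then gives
$D^\lambda(u)\subseteq D^\lambda(u')$.

(b) Up to a term free of $R$, $\ell(R,u)$ equals
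\[
 \frac{|R|}K+\sum_{m=1}^K\mu_{K-m}\binom Km^{-1}e_m(w_i:i\notin R),
\]
where $e_m$ is the $m$th elementary symmetric polynomial. If $j\in R$,
$i\notin R$ and $u_i\le u_j$, exchanging $i$ and $j$ does not decrease this
expression. The largest maximiser therefore consists of the $l$ smallest
$p$-values, for some $l$. For such a set, $K!\prod_ig(u_i)\,\ell(R,u)$ is the
cumulative net benefit $S_l$ of \citet[\S2.3 and Lemma~1]{DHa}. Their policy
uses the largest $l$ maximising $S_l$.

(c) Let $\mathcal C$ be the closure of the set of vectors
$(\Pi,(\FWER_S)_S)$ of monotone policies. It is compact and convex, and it
contains zero. Let $(\pi,F)$ be the vector of a policy valid at $G$. Suppose
that no point of $\mathcal C$ has power at least $\pi$ and errors at most $F$.
By separation there are $\kappa\ge0$ and $\lambda\ge0$ with
\[
 \kappa\pi-\lambda\cdot F>\sup_{(\pi',F')\in\mathcal C}
 (\kappa\pi'-\lambda\cdot F')\ge0.
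\]
Then $\kappa>0$, and we may take $\kappa=1$. This is impossible, since the
monotone policy $D^\lambda$ maximises the Lagrangian pointwise. Hence there are
monotone policies with power at least $\pi-o(1)$ and errors at most
$\alpha+o(1)$. Mixing them with the empty policy restores validity at a cost
$o(1)$.

For Corollary~\ref{cor:robust}, the conditional probability of a false
rejection given $u$ is non-increasing in $u$. Apply Fact~A with $\xi=0$ to each
coordinate. \qed

\medskip
Power, error rates and $\Pi^*$ are continuous in $g\in L_1$. A nearly optimal
policy with errors strictly below $\alpha$ therefore remains valid and nearly
optimal on an $L_1$-neighbourhood. Since $L_1$ is separable, for any positive
tolerance the policy $\hat D$ can be chosen measurably from a countable list.

\subsection{Proof of Theorem~\ref{thm:plugin}}\label{sec:p2}

We may assume $n\ge K$. Let $\mathbb U$ be the empirical distribution function
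of the uniforms $G(Y_j)$, and write $\bar x=\min(x,1-x)$. Define
\[
 r_b=\sup_{\bar x\le2b}|\mathbb U(x)-x|,\qquad
 \vartheta(x)=\sum_{b\in\cB}r_b\min(1,\bar x/b),\qquad r=r_{b_*}+1/n .
\]
The function $\vartheta$ is concave and vanishes at $0$ and $1$, and
$|\mathbb U(x)-x|\le\vartheta(x)+r_{b_*}$ on $[0,1]$. Also
$\|\vartheta'\|_\infty\le\sum_br_b/b$, and Fact~C gives
$\int\vartheta'^2\le C\sum_br_b^2/b$. By Fact~B, $\E r_b^2\le Cb/n$. Hence
\[
 \zeta=Kr+\Bigl(K\int\vartheta'^2\Bigr)^{1/2}+\|\vartheta'\|_\infty
 \quad\text{satisfies}\quad \E\zeta\le C\Bigl(\frac{K\log K}n\Bigr)^{1/2}.
\]

Condition on the training data. We claim that, for every $S$ and every
non-increasing $f:(0,1)^K\to[0,1]$,
\begin{equation}\label{eq:uniform}
 |\E_{S,\hat G}f(u)-\E_{S,G}f(u)|\le\zeta .
\end{equation}
This is trivial if $\|\vartheta'\|_\infty>1$. Otherwise
$G_\pm=G\pm\vartheta\circ G$ are distribution functions, $G_+$ is concave, and
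$\chi^2(G_\pm\|G)=\int\vartheta'^2$. The empirical distribution function of
$Y_1,\ldots,Y_n,1$ lies between $G_--r$ and $G_++r$. The upper function is
concave, so $\hat G$ lies between them too; this is the argument of
\citet{Marshall}. Fact~A gives
\[
 \E_{S,G_-}f-Kr\le\E_{S,\hat G}f\le\E_{S,G_+}f+Kr,
\]
and Fact~D now gives \eqref{eq:uniform}.

Thus the errors and power of any monotone policy change by at most $\zeta$
between $G$ and $\hat G$. In particular, $\hat D$ has conditional error at most
$\alpha+\zeta$ and conditional power at least $\Pi^*(\hat G)-\eta-\zeta$.
Conversely, a monotone policy valid at $G$ becomes valid at $\hat G$ if its
rejections are kept only with probability $\alpha/(\alpha+\zeta)$. By
Theorem~\ref{thm:monotone}(c),
$\Pi^*(\hat G)\ge\Pi^*(G)-\zeta-\zeta/\alpha$. Taking expectations proves the
two displayed bounds.

Finally, let $t=C\{(K\log K)/n\}^{1/2}$ be the bound on the excess error.
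Keeping the rejections of $\hat D$ with probability $\alpha/(\alpha+t)$ gives a
valid procedure and costs at most $t/\alpha$ in power. Let $\eta\downarrow0$.
\qed

\subsection{Proof of Theorem~\ref{thm:rank}}\label{sec:p3}

If $n_0=0$ or $\eps>c_*d^2$, the lottery is valid and the bound is trivial. We
therefore assume $\eps\le c_*d^2$, where $c_*$ is small enough for the
inequalities below. In this subsection $n$ denotes the batch size $n_0$. Thus
\[
 \eps^2=K/n,\qquad Kh=\eps,\qquad nh=1/\eps\ge1 .
\]

\subsubsection*{The tail scale}

Call $x=1-G(u)$ the \emph{tail value} of $u$. It is uniform under the
alternative. Under the null it has distribution function
$Q(x)=1-G^{-1}(1-x)$, a concave increasing bijection of $[0,1]$ with
$\max_x\{Q(x)-x\}=\delta(G)$. Extend $Q$ by $0$ on the left and by $1$ on the
right. Then $Q(x)/x$ is non-increasing on $(0,\infty)$.

On this scale a monotone policy rejects more as $x$ increases. We extend it to
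$\mathbb R^K$ by taking the union of its rejection sets over all
$x'\in(0,1)^K$ with $x'\le x$. In particular, it rejects nothing if some
$x_i\le0$.

Define
\begin{equation}\label{eq:sigma}
 \sigma^2=\sum_{b\in\cB}\frac{Q(b)^2}{Kb},\qquad
 \omega(x)=\frac{x+h}{Q(x+h)}\quad(x\ge0).
\end{equation}
The function $\omega$ is non-decreasing. The term $b=1/4$ shows that
$K\sigma^2\ge1/4$, and $Q(x)\le2Q(b)$ for $x\le2b$. It follows that
\begin{equation}\label{eq:Q}
 Q(1/K)\le2\sigma,\qquad
 \sup_{x\ge1/K}\frac{Q(x)^2}{x}\le CK\sigma^2,\qquad
 \int_{1/K}^\infty\frac{Q(x)^2}{x^2}\,dx\le CK\sigma^2 .
\end{equation}

The first lemma converts a displacement of the argument of $Q$ into an error in
its value. The second bounds the displacements caused by sampling.

\begin{lemma}\label{lem:convert}
If $x,y,a,\xi\ge0$ and $x\le y+ah+\xi\,\omega(x\vee y)$, then
\[
 Q\{x-(a+1)h\}\le Q(y)+(a+2)\xi,\qquad Q(x)\le Q\{y+(a+1)h\}+2\xi .
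\]
\end{lemma}

\begin{proof}
Both claims are trivial unless $x>y+(a+1)h$. In that case put $z=x-ah$, so that
$z\ge h$ and $0<z-y\le\xi\omega(x)$. Concavity gives
\begin{align*}
 Q(z)-Q(y)&\le(z-y)Q(z)/z\le\xi(x+h)/z\le(a+2)\xi,\\
 Q(x)-Q(y+ah)&\le(z-y)Q(x)/x\le\xi(x+h)/x\le2\xi. \qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:emp}
For a uniform sample of size $l\le2n$, let $\xi\ge0$ be the least number such
that $|N_l(x)-lx|/n\le h+\xi\omega(x)$ for all $x\in[0,1]$. Then
$\E\xi^2\le C\eps^2\sigma^2\,l/n$.
\end{lemma}

\begin{proof}
Let $r(t)=\sup_{0\le x\le t\wedge1}|N_l(x)-lx|/n$. For $t\ge h$ we have
$nt\ge1$, so Fact~B gives
\[
 \E r(t)^2\le C(l/n)(t/n),\qquad \E r(t)^6\le C(l/n)(t/n)^3 .
\]
Let $t$ range over the numbers $2^jh\le4$ with $j\ge1$. If $t/2\le x+h\le t$,
then $1/\omega(x)\le2Q(t)/t$. Hence
\[
 \xi^2\le4\sum_t\frac{Q(t)^2}{t^2}\,r(t)^2\,I\{r(t)>h\}.
\]
By the second-moment bound and \eqref{eq:Q}, the terms with $t\ge2/K$ have
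total expectation at most $C(l/n^2)\sum_{t\ge2/K}Q(t)^2/t\le
C(l/n)\eps^2\sigma^2$. For $t<2/K$, use $Q(t)\le4\sigma$ and
$r^2I(r>h)\le r^6/h^4$. The expectation of such a term is at most
\[
 C\sigma^2(l/n)\,t/(n^3h^4)=C\sigma^2(l/n)\,\eps^2Kt ,
\]
and these values of $Kt$ sum to at most $4$.
\end{proof}

Let $\hat Q$ and $\hat\sigma$ be defined from $\hat G$ in the same way as $Q$
and $\sigma$ are from $G$. Let $T_1<\cdots<T_n$ be the true tail values of
batch~1.

\begin{lemma}\label{lem:fit}
There is a function $\xi_1\ge0$ of batch~1, with $\E\xi_1\le C\eps\sigma$, such
that
\[
 Q(x-4h)-\xi_1\le\hat Q(x)\le Q(x+3h)+\xi_1\qquad(x\in\mathbb R).
\]
\end{lemma}

\begin{proof}
Only $x\in[0,1]$ needs attention. Put $T_0=0$, $T_{n+1}=1$ and $s_j=j/(n+1)$.
Reflecting the graph of $\hat G$ by $(u,v)\mapsto(1-v,1-u)$ shows that $\hat Q$
is the least concave function above the points $(s_j,Q(T_j))$. With $\xi$ from
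Lemma~\ref{lem:emp} for batch~1, we have $|s_j-T_j|\le2h+\xi\omega(T_j)$.

Lemma~\ref{lem:convert} gives $Q(T_j)\le Q(s_j+3h)+2\xi$. The function
$Q(\cdot+3h)+2\xi$ is concave on $[0,1]$, so it majorises $\hat Q$. For
$x\in[s_j,s_{j+1}]$ we have $x\le T_j+3h+\xi\omega(T_j)$, so the same lemma
gives $Q(x-4h)\le Q(T_j)+5\xi\le\hat Q(x)+5\xi$. Take $\xi_1=5\xi$.
\end{proof}

\subsubsection*{The transfer step}

The next lemma compares the observable scores with the unobservable tail
values. A scalar subtracted from a vector is subtracted from each coordinate.

\begin{lemma}\label{lem:transfer}
If $S=\emptyset$, the scores $\tilde x_1,\ldots,\tilde x_K$ are independent
uniforms. There is an absolute constant $c_1$ such that, for every $S$ of size
$m$ and every non-decreasing $f:\mathbb R^K\to[0,1]$,
\[
 \E_{S,G}f(\tilde x-c_1h)\le\E_{S,G}f(x)+C\eps(1+m\sigma),
\]
where $x$ is the vector of tail values of $u$.
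\end{lemma}

\begin{proof}
\emph{Step 1: a representation of the scores.}
Let $k=K-m$ and $N=n+k$. Let $A_1<\cdots<A_N$ be the tail values of batch~2 and
the $k$ false nulls together. For $i\notin S$ write $x_i=A_{\rho_i}$. The ranks
$(\rho_i)$ form a uniformly random injection into $[N]$, independent of $A$.

Generate the synthetic order statistics as normalised partial sums of
independent standard exponentials. Attach one exponential to each pooled point,
and use one more for the final spacing. Let $\Gamma_j$ be the sum of those
attached to $A_1,\ldots,A_j$, and let $\Gamma$ be $\Gamma_N$ plus the final
one. Put $B_j=\Gamma_j/\Gamma$ and $B_0=0$. Let $W(y)$ be the sum of those
attached to true nulls with $x_i\le y$. Finally, put
$j(y)=|\{j:A_j\le y\}|$ and $v=v(y)=B_{j(y)}$. A test point with tail value $y$
has score
\begin{equation}\label{eq:score}
 \frac{\Gamma v+W(y)}{\Gamma+W(1)}\le\frac{\Gamma v+W(y)}{\Gamma+W(y)}
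 \le v+(1-v)\frac{W(y)}{\Gamma}.
\end{equation}

The values $B_1,\ldots,B_N$ are uniform order statistics, independent of the
data. So the variables $X_i=B_{\rho_i}$, $i\notin S$, are independent uniforms,
and the remaining $n$ values form an ordered uniform sample $V$ independent of
$X$. The four objects $A$, $V$, $X$ and $(x_i)_{i\in S}$ are mutually
independent. When $m=0$ we have $\tilde x=X$, which proves the lemma in that
case. From now on let $m\ge1$. We may assume $m\sigma\eps\le1$, since otherwise
the bound is trivial.

\emph{Step 2: a good event.}
Let $\xi_A$, $\xi_V$ and $\xi_X$ be given by Lemma~\ref{lem:emp} for the three
samples. Put $\xi=\xi_A+\xi_V+\eps\sigma$. Then $\E\xi\le C\eps\sigma$, and
$\xi$ is independent of $X$ and $(x_i)_{i\in S}$ jointly. Let $\Omega$ be the
event that
\[
 \xi_X\le\eps\sigma,\qquad m\xi\le1/\eps,\qquad \Gamma\ge n/2,\qquad
 W(y)\le4mQ(y)+2/\eps\ \text{ for all }y.
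\]
By Lemma~\ref{lem:emp} and the inequalities of Markov and Chebyshev, the first
three conditions fail with probabilities at most $CK/n$, $Cm\sigma\eps^2$ and
$C/n$.

For the fourth, $W(y)$ has mean $mQ(y)$ and variance at most $2mQ(y)$. For
$t=2^j/\eps$, $j\ge0$, let $z_t=Q^{-1}\{\min(1,t/m)\}\in[0,1]$. Then
$\pr\{W(z_t)>2t\}\le2/t$, and these bounds sum to $4\eps$. If none of these
events occurs, the fourth condition follows by taking the least $t\ge mQ(y)$.
Hence $\pr(\Omega^c)\le C\eps$.

The number of points of $A$ in $[0,y]$ equals the total number of points of $V$
and $X$ in $[0,v]$. Compare these three counts with $Ny$, $nv$ and $kv$, and
use $N\ge n$. Together with \eqref{eq:score}, this shows that on $\Omega$ a
test point $i$ with tail value $y$ satisfies
\begin{equation}\label{eq:good}
 |v-y|\le3h+\xi\omega(v\vee y),\qquad
 \tilde x_i\le v+(1-v)\frac{8mQ(y)}n+4h .
\end{equation}

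\emph{Step 3: true nulls.}
If $y\le1/K$, then $mQ(y)/n\le2m\sigma/n\le2h$. If $y>1/K$, then \eqref{eq:Q}
gives $Q(y)\le CK\sigma^2\omega(y)$, and so
$mQ(y)/n\le C\eps\sigma\omega(y)$. Let
$z=(v\vee y)+8mQ(y)/n+4h$. On $\Omega$, \eqref{eq:good} gives
\[
 \tilde x_i\le z\le y+ah+C\xi\omega(z)
\]
for an absolute constant $a$. By Lemma~\ref{lem:convert} there is an absolute
constant $C_1$ such that, on $\Omega$,
\[
 \tilde x_i-(a+1)h\le x_i':=Q^{-1}\bigl[\min\{1,Q(x_i)+C_1\xi\}\bigr]
 \qquad(i\in S).
\]
Given $\xi$, the distribution function of $x_i'$ is at least $Q-C_1\xi$.

\emph{Step 4: false nulls.}
Here $v=X_i$. On $\Omega$, \eqref{eq:good} and Lemma~\ref{lem:convert} give
$Q(y)\le Q(X_i+4h)+2\xi$. Since $4h\le1/K$ and $m\xi/n\le h$,
\[
 \tilde x_i-20h\le x_i':=X_i+\tau(X_i),\qquad
 \tau(s)=\frac{8m}n(1-s)\,Q(s+1/K).
\]
Concavity gives $|\tau'(s)|\le(8m/n)\{1+Q(s+1/K)/(s+1/K)\}$ almost everywhere.
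By \eqref{eq:Q},
\[
 \|\tau'\|_\infty\le Cm\sigma\eps^2\le\tfrac12,\qquad
 \tau(0)\le\frac{Cm\sigma}n,\qquad
 \int_0^1\tau'^2\le\frac{CKm^2\sigma^2}{n^2}\le\frac{Cm\sigma}{n}.
\]
As $\tau(1)=0$, the map $s\mapsto s+\tau(s)$ is an increasing bi-Lipschitz
bijection from $[0,1]$ to $[\tau(0),1]$. The Kullback--Leibler divergence of
the law of $x_i'$ from the uniform law is therefore
\[
 -\int_0^1\log(1+\tau')\le\tau(0)+\int_0^1\tau'^2\le Cm\sigma/n .
\]
By Fact~D, $(x_i')_{i\notin S}$ is within $C\eps(m\sigma)^{1/2}$ in total
variation of a vector of independent uniforms.

\emph{Step 5: conclusion.}
Let $c_1=\max(a+1,20)$. The vector $x'$ is defined on the whole probability
space, and $\tilde x-c_1h\le x'$ on $\Omega$. Given $\xi$, the coordinates of
$x'$ are independent. Fact~A and Steps 3--4 give
\[
 \E f(\tilde x-c_1h)\le\E f(x')+C\eps
 \le\E f(x)+C_1m\E\xi+C\eps(m\sigma)^{1/2}+C\eps ,
\]
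which proves the lemma.
\end{proof}

\subsubsection*{The guard}

For thresholds $(t_b)_{b\in\cB}$ let
$\psi(x)=\sum_b\{Q(t_b)/b\}I(x\le t_b)$. Put
$\Delta_i=\psi(x_i)-\psi(U_i)$, where $U_1,\ldots,U_K$ are new independent
uniforms, and $Z=(\sum_i\Delta_i)^2/\sum_i\Delta_i^2$. With
$t_b=T_{\lceil nb\rceil}$ this is the statistic in Algorithm~\ref{alg}, because
$Q(t_b)=1-y_b$.

\begin{lemma}\label{lem:guard}
For any fixed thresholds, $\E_{\emptyset,G}Z\le1$. There is $c_2>0$, depending
only on $\alpha$, such that if $\delta(G)\ge d/8$ and $b/2\le t_b\le2b$ for all
$b\in\cB$, then for every $S$ of size $m$,
\[
 \pr_{S,G}\{1+Z<c_2d^2(1+m\sigma)\}\le\alpha/4 .
\]
\end{lemma}

\begin{proof}
When $S=\emptyset$ the $\Delta_i$ are independent and symmetric. Conditioning
on their absolute values gives $\E Z\le1$.

For the second claim, divide $\psi$ by $K\sigma$, which leaves $Z$ unchanged.
Since $Q(b)/2\le Q(t_b)\le2Q(b)$, the mean of $\psi$ under $Q$ now lies in
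$[\sigma/4,4\sigma]$. For $0<t\le1/2$, concavity gives
\[
 1-\frac t{Q(t)}\ge1-\frac1{2Q(1/2)}\ge Q(1/2)-\frac12\ge\frac{\delta(G)}2 .
\]
So the mean of $\psi$ under the uniform law is at most $1-\delta(G)/2$ times
its mean under $Q$. Hence $\E\Delta_i\ge d\sigma/64$ for $i\in S$, while
$\E\Delta_i=0$ for $i\notin S$.

By Fact~C, the second moment of $\psi$ under the uniform law is at most $C/K$.
Since $Q(b)\le\sigma(Kb)^{1/2}$, we have
$\sup\psi\le2\sum_b(Kb)^{-1/2}\le C$. The second moment of $\psi$ under $Q$ is
therefore at most $C\sigma$. With $s=m\sigma$, this gives
$\E\sum_i\Delta_i^2\le C(1+s)$.

By the inequalities of Markov and Chebyshev there is $C_2$, depending only on
$\alpha$, such that with probability at least $1-\alpha/4$,
\[
 \sum_i\Delta_i^2\le C_2(1+s),\qquad
 \sum_i\Delta_i\ge\frac{ds}{64}-\{C_2(1+s)\}^{1/2}.
\]
On this event $2(1+Z)\ge(1+Z^{1/2})^2\ge cd^2s^2/(1+s)$. This proves the claim
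for $s\ge1$. For $s<1$ it holds as soon as $c_2\le1/2$.
\end{proof}

\begin{lemma}\label{lem:repair}
Let $t\ge0$. Suppose that a rule has $\FWER_S\le\alpha+t(1+|S|\sigma)$ for all
$S$. Let $Z\ge0$ be a statistic, possibly dependent on the rule, with
$\E_\emptyset Z\le1$ and $\pr_S\{1+Z<c_2d^2(1+|S|\sigma)\}\le\alpha/2$ for all
$S$. Using fresh randomisation, withdraw all rejections with probability
$\min\{1,2t(1+Z)/(\alpha c_2d^2)\}$. The new rule has $\FWER_S\le\alpha$ for
all $S$, and its power is lower by at most $Ct/d^2$.
\end{lemma}

\begin{proof}
The bound on power follows from $\E_\emptyset Z\le1$. Fix $S$, and let $p$ be
the original error. We may assume $p>\alpha$. With
$\kappa=\min\{1,2t(1+|S|\sigma)/\alpha\}$, the new error is at most
$p-\kappa(p-\alpha/2)$. If $\kappa=1$, this equals $\alpha/2$. Otherwise it is
at most $p-t(1+|S|\sigma)\le\alpha$.
\end{proof}

\subsubsection*{Validity and power}

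Set $c_0=c_1+3$. We first analyse steps 2--4 of Algorithm~\ref{alg}, assuming
that $\delta(G)\ge d/4$.

Let $\mathcal E$ be the event that $t_b=T_{\lceil nb\rceil}\in[b/2,2b]$ for all
$b\in\cB$. Chebyshev's inequality for binomial counts gives
$\pr(\mathcal E^c)\le\sum_b4/(nb)\le C\eps^2\le\alpha/4$. On $\mathcal E$,
\[
 \hat Q(b)\ge\hat Q(2b)/2\ge Q(t_b)/2\ge Q(b)/4\qquad(b\in\cB),
\]
so $\hat\sigma\ge\sigma/4$. Next, concavity of $G$ implies that
$\|\hat G-G\|_\infty$ is at most $1/n$ plus the uniform error of the empirical
distribution function. Fact~B gives
\begin{equation}\label{eq:screen}
 \pr\{|\delta(\hat G)-\delta(G)|>d/8\}\le C/(nd^2)\le\eps .
\end{equation}
This bound holds for every $G\in\cG$, and also for the estimate from batch~4.

\emph{Validity.} Condition on batch~1, and express $\hat D$ on the tail scale
of $\hat G$. Step~3 then outputs $\hat D(\tilde x-c_0h)$. Fix $S$ of size $m$,
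and let $f(z)$ be the probability that $\hat D(z)$ meets $S$.

For $i\in S$, the distribution function of $x_i-3h$ is
$Q(\cdot+3h)\ge\hat Q-\xi_1$. For $i\notin S$, $x_i-3h$ is stochastically
smaller than a uniform. Validity at $\hat G$ and Fact~A give
$\E f(x-3h)\le\alpha+m\xi_1$. Apply Lemma~\ref{lem:transfer} to $f(\cdot-3h)$
and average over batch~1. The error after step~3 is at most
$\alpha+C_3\eps(1+m\sigma)$, for an absolute constant $C_3$.

By Lemma~\ref{lem:guard} and $\pr(\mathcal E^c)\le\alpha/4$, the hypotheses of
Lemma~\ref{lem:repair} hold with $t=C_3\eps$. With $C_0=2C_3/(\alpha c_2)$,
step~4 therefore makes the rule valid at $G$, at a cost of at most $C\eps/d^2$
in power.

\emph{Power.} When $S=\emptyset$, the scores are independent uniforms,
independent of batch~1. Subtracting $c_0h$ changes their joint law by at most
$c_0Kh=c_0\eps$ in total variation. The power after step~4 is thus at least
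$\E\Pi^*(\hat G)-C\eps/d^2$.

It remains to compare $\Pi^*(\hat G)$ with $\Pi^*(G)$. Fix a value of batch~1
for which $\mathcal E$ holds and $\delta(\hat G)\ge d/8$. The other values have
total probability at most $C\eps$. By Theorem~\ref{thm:monotone}(c), there is a
monotone policy $D_0$, valid at $G$, with power at least $\Pi^*(G)-\eps$.
Express it on the tail scale of $G$.

In the model with alternative $\hat G$, apply $D_0$ to the values
$1-\hat G(u_i)-4h$. The power is at least $\Pi^*(G)-5\eps$. The true nulls have
distribution function $\hat Q(\cdot+4h)\ge Q-\xi_1$, so by Fact~A the error is
at most
\[
 \alpha+m\xi_1\le\alpha+(4\xi_1/\sigma)(1+m\hat\sigma).
\]
Apply Lemmas~\ref{lem:guard} and~\ref{lem:repair} in this known model, with
$t_b=b$ and $t=4\xi_1/\sigma$. They produce a policy valid at $\hat G$, and
show that
\[
 \Pi^*(\hat G)\ge\Pi^*(G)-5\eps-C\xi_1/(\sigma d^2).
\]
Since $\E\xi_1\le C\eps\sigma$, we obtain
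$\E\Pi^*(\hat G)\ge\Pi^*(G)-C\eps/d^2$. Hence steps 2--4 have regret at most
$C\eps/d^2$.

\emph{The screening step.} Batch~4 is independent of everything else, and
$\eps<\alpha$. If $\delta(G)\ge d/4$, both branches are valid, and so is their
mixture. If $\delta(G)<d/4$, then by \eqref{eq:screen} the algorithm continues
past step~1 with probability at most $\eps$. Its error is then at most
$(\alpha-\eps)+\eps=\alpha$.

If $\delta(G)\ge d$, the algorithm stops at step~1 with probability at most
$\eps$, so its regret is at most $C\eps/d^2$. If $\delta(G)<d$, stopping has
regret at most $d+\eps$ by \eqref{eq:trivial}. Continuing either has regret at
most $C\eps/d^2$ or has probability at most $\eps$. This completes the proof.
\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{sec:p4}

Every $G\in\cG_\beta$ has $\delta(G)\ge\beta-\alpha$, so the upper bound is
Theorem~\ref{thm:rank} with $d=\beta-\alpha$. The minimax regret is
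non-increasing in $n$, so for the lower bound we may assume $n\ge K$. Constants
may now depend on $\beta$, and $M$ denotes a sufficiently large constant.

\emph{Step 1: two alternatives.}
Divide $(0,1)$ into consecutive intervals $I_0,I_1,I_2$ of lengths
\[
 a=3\alpha/4,\qquad\nu_1=\alpha/2,\qquad\nu_2=1-a-\nu_1 .
\]
Let $g=1/v_j$ on $I_j$, where $v_1=MK$, $3v_1/2\le v_2\le5v_1/2$ and
$v_0=a/(1-\nu_1/v_1-\nu_2/v_2)$. For large $M$ we have $v_0<1$ and
$G(\alpha)\ge1-1/M\ge\beta$. Thus $G\in\cG_\beta$.

As a function of $v_2$, the quantity $\phi=v_2-2v_1+v_0/2$ has derivative at
least $1/2$, and it vanishes at some $v_2^\circ\in[2v_1-1,2v_1]$. Let
$\eta=c(K/n)^{1/2}$ with $c\le1/4$, and let $G_\pm$ correspond to
$v_2=v_2^\circ\pm\eta v_1$. Then $\pm\phi\ge\eta v_1/2$ under $G_\pm$.

The two laws give the same mass to $I_1$. Their masses on $I_2$ are of order
$1/K$ and differ by at most $C\eta/K$. So
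$\chi^2(G_+\|G_-)\le C\eta^2/K$. By Fact~D, for small $c$ the two laws of the
training sample are within $1/2$ in total variation.

\emph{Step 2: a Lagrangian.}
Fix one of the two alternatives. Let $R_0=\{i:u_i\in I_0\}$. Say that $u$ has
\emph{pattern} $(k_1,k_2)$ if $k_j$ of its coordinates lie in $I_j$. Put
\[
 \kappa=\frac{(K-1)v_0}2+\sum_{i\notin R_0}\Bigl(w_i-\frac{v_0}2\Bigr),
\]
and let $\kappa^\circ$ be its value at pattern $(0,1)$, so that
$\kappa^\circ\le3v_1$. Define
\[
 \gamma=\Bigl(1-\frac{v_0}{v_1}\Bigr)\Bigl(1-\frac\kappa{\kappa^\circ}\Bigr),
 \qquad
 \ell(R)=|R|-\frac1{v_1}\sum_{i\in R}w_i
 -\frac{1-v_0/v_1}{v_0\kappa^\circ}
 \sum_{\substack{i<j\\ \{i,j\}\cap R\ne\emptyset}}w_iw_j .
\]
Then $\ell$ is $K$ times the Lagrangian \eqref{eq:lagr}, with positive
multipliers on the sets of sizes one and two only.

Removing from $R$ an index outside $R_0$ does not decrease $\ell$, since then
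$w_i\ge v_1$. If $R\subseteq R_0$ has size $l$, the sum over pairs equals
\[
 lv_0\Bigl\{\sum_{i\notin R_0}w_i+v_0\Bigl(|R_0|-\frac{l+1}2\Bigr)\Bigr\}
 \ge lv_0\kappa ,
\]
with equality for $l=0$ and $l=|R_0|$. Hence
\begin{equation}\label{eq:cert}
 \ell(R)\le\gamma\,|R\cap R_0|\qquad(R\subseteq[K]).
\end{equation}
Equality holds for $R=\emptyset$ and $R=R_0$. At pattern $(1,0)$ it also holds
for $R=[K]$.

The coefficient $\gamma$ is positive at patterns $(0,0)$ and $(1,0)$, and zero
at $(0,1)$. At $(2,0)$ we have $\kappa^\circ-\kappa=\phi$, so
$\pm\gamma\ge\eta/12$ under $G_\pm$. At every other pattern $\gamma<0$.

\emph{Step 3: an optimal policy.}
For $y,z\in[0,1]$ define $D_\pm$ as follows.
\begin{center}
\begin{tabular}{ll}
Pattern & Rejection set\\ \hline
$(0,0)$ & $R_0$\\
$(1,0)$ & $[K]$ with probability $y$, otherwise $R_0$\\
$(0,1)$ & $R_0$ with probability $z$, otherwise $\emptyset$\\
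$(2,0)$ & $R_0$ for $D_+$, and $\emptyset$ for $D_-$\\
any other & $\emptyset$
\end{tabular}
\end{center}
By Step~2, $\ell(D_\pm)=\max(\gamma,0)|R_0|$ always.

Let $F_m$ be the error of $D_\pm$ at $G_\pm$ with $m$ true nulls. Let $F_m^0$
be that error conditional on all false nulls falling in $I_0$. This event has
probability at least $1-1/M$, so $|F_m-F_m^0|\le1/M$. We have
\[
 F_1^0=a+y\nu_1,\qquad F_2^0=a^2+2a(\nu_1+z\nu_2).
\]
At $z=0$, $F_2^0\le21\alpha/32$, and at $z=1$, $F_2^0\ge39\alpha/32$. The exact
error $F_2$ does not depend on $y$, because at pattern $(1,0)$ one of the two
true nulls lies in $R_0$. For large $M$ we can therefore choose $z$ so that
$F_2=\alpha$. As $F_1^0$ runs from $3\alpha/4$ to $5\alpha/4$, we can then
choose $y$ so that $F_1=\alpha$.

For $m\ge3$, using $a\le3/8$ and $\nu_1^2\le\alpha/8$,
\begin{align*}
 F_m^0&\le a^m+ma^{m-1}(\nu_1+z\nu_2)+\binom m2a^{m-2}\nu_1^2\\
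 &\le\frac m2a^{m-2}F_2^0+\binom m2a^{m-2}\nu_1^2
 \le\frac9{16}F_2^0+\frac9{64}\alpha .
\end{align*}
So $F_m<\alpha$ for all $m\ge3$ when $M$ is large. Thus $D_\pm$ is valid at
$G_\pm$, and it meets with equality every constraint that has a positive
multiplier.

\emph{Step 4: the regret.}
Let $D$ be a valid procedure. Comparing the Lagrangians of $D$ and $D_\pm$, and
using \eqref{eq:cert},
\[
 K\{\Pi^*(G_\pm)-\Pi(D,G_\pm)\}\ge
 \E_{\emptyset,G_\pm}\bigl\{\max(\gamma,0)|R_0|-\gamma|D\cap R_0|\bigr\}.
\]
The integrand is non-negative, so we may keep only pattern $(2,0)$. There
$|R_0|=K-2\ge K/3$. The probability of this pattern is at least
$\binom K2(\nu_1/v_1)^2(1-1/M)\ge\nu_1^2/(6M^2)$.

Let $p_\pm$ be the conditional mean of $|D\cap R_0|/(K-2)$ under $G_\pm$, given
this pattern. The regret is at least $c\eta(1-p_+)$ at $G_+$, and at least
$c\eta p_-$ at $G_-$. Given the pattern, $u$ has the same law under both
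alternatives and is independent of the training sample. Step~1 therefore gives
$|p_+-p_-|\le1/2$. The two regrets sum to at least $c\eta/2$, which proves the
lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:p5}

(a) Necessity follows from Theorem~\ref{thm:minimax}, since
$\cG_\beta\subseteq\cG$. For $n>K$, Theorem~\ref{thm:rank} with $d=(K/n)^{1/6}$
gives $\Reg_{K,n}(\cG)\le C(K/n)^{1/6}$, which proves sufficiency.

(b) The construction uses the fact that a uniform component of the alternative
cannot be distinguished from a proportion of true nulls \citep{GW}. Put
\[
 L=\Bigl(\frac K{n+1}\Bigr)^{1/10}\to\infty,\qquad q=\frac1L,\qquad
 a=\frac1{L^2K^{1/2}},\qquad \pi=\frac{L^3}{K^{1/2}}\le\frac1{L^2}.
\]
Let $G_K$ have density $g=(1-q)/a$ on $(0,a]$ and $g=q/(1-a)$ on $(a,1)$. Let
$\tilde G_K$ have density $(g-\pi)/(1-\pi)$. For large $K$ both belong to
$\cG_\beta$.

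Consider the policy that rejects every $u_i\le a$ if at most $Kq+LK^{1/2}$ of
the $p$-values exceed $a$, and rejects nothing otherwise. Evaluate it at $G_K$.
With $m\le4LK^{1/2}$ true nulls its error is at most $ma\le4/L$. With more true
nulls, the number of $p$-values above $a$ has mean
$Kq+m(1-a-q)\ge Kq+2LK^{1/2}$ and variance at most $K/4$. The error is then at
most $1/(4L^2)$. So the policy is valid at $G_K$ for large $K$. Its power is at
least $1-q-1/(4L^2)$, and hence $\Pi^*(G_K)\to1$.

Now let $D$ be any procedure. Take the alternative to be $\tilde G_K$, and put
each index in $S$ independently with probability $\pi$. The test $p$-values are
then independent with law $G_K$. Given all the data and the randomisation of
$D$, the indices belong to $S$ independently, with probabilities
$\pi/g(u_i)\ge\pi a$. By concavity of $t\mapsto1-e^{-\pi at}$,
\[
 \max_S\FWER_S(D,\tilde G_K)\ge\E\bigl(1-e^{-\pi a|D|}\bigr)
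 \ge\bigl(1-e^{-K\pi a}\bigr)\frac{\E|D|}K=(1-e^{-L})\frac{\E|D|}K .
\]
The quantity $\E|D|/K$ differs from $\Pi(D,G_K)$ only through the law of the
training sample. Since $g\ge q$,
\[
 n\chi^2(\tilde G_K\|G_K)\le\frac{n\pi^2}{(1-\pi)^2q}\le CL^{-3}.
\]
By Fact~D the difference is $o(1)$, uniformly in $D$. This proves the
inequality in (b).

Every valid procedure thus has power at most $\alpha+o(1)$ at $G_K$, and regret
there at least $1-\alpha-o(1)$. The lottery has regret at most $1-\alpha$
everywhere. Hence $\Reg_{K,n}(\mathcal H)\to1-\alpha$. \qed

\end{document}
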